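# The maximal order of convergence attainable with a fixed approximation of the second derivative

Claude

*Autonomous unpublished manuscript*

We determine how fast a real nonlinear system can be solved when $F$ and $F'$ are evaluated together at one point per step, and a fixed bilinear operator $A$ gives partial or complete information on $F''$ at a regular solution $x^*$. Suppose that $F''$ is Lipschitz continuous and that the components of $F''(x^*)-A$ lie in given spaces of quadratic forms, all of generic rank $M\geqslant1$. Then the maximal R-order of a deterministic method with unlimited memory is the positive root of $t^{M+1}=2t^M+1$. If $F''(x^*)=A$ and $F'''$ is Lipschitz continuous, it is the positive root of $t^{M+1}=3t^M+1$, where $M$ is the generic Waring rank of cubic forms. The order is then given by the Alexander–Hirschowitz theorem, and five unknowns are an exceptional case. Both results follow from one theorem for derivatives of any order under Hölder conditions. The maximal order is attained by a Chebyshev-type iteration with an updated operator.

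## 1. Introduction

We wish to approximate a solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F$ maps an open subset of a real Banach space $X$ into a real Banach space $Y$. The solution is assumed to be regular, that is, $F'(x^*)$ has a bounded inverse. With $\Gamma_n=F'(x_n)^{-1}$, Ezquerro (1997) studied the process

$$x_{n+1}=x_n-\Gamma_nF(x_n)-\tfrac12\Gamma_nA\big(\Gamma_nF(x_n)\big)^2,\tag{1.2}$$

in which a fixed bilinear operator $A$ takes the place of the second derivative in Chebyshev's method. His purpose was to be faster than Newton's method without further evaluations. The order of (1.2) is in general two, and it is at least three if $A=F''(x^*)$ and $F''$ is Lipschitz continuous.

This raises the question of the highest order that *any* method can reach with these evaluations and this knowledge of $F''$. We answer it in the following setting.

A *form* of degree $j$ is a map $H(y)=\hat H(y,\dots,y)$ with $\hat H$ bounded, symmetric and $j$-linear. We put $\|H\|=\|\hat H\|$. Fix integers $1\leqslant s<k$ and a number $0<\theta\leqslant1$. The information given in advance consists of a sum $\Pi$ of forms $X\to Y$ of degrees $s+1,\dots,k$, and a linear space $\mathcal E$ of forms of degree $k$. Let $\mathcal F$ be the class of operators $F$ that have a $\theta$-Hölder continuous $k$th derivative near a regular solution $x^*$ and satisfy

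$$\sum_{j=s+1}^k\frac1{j!}F^{(j)}(x^*)y^j=\Pi(y)+H^*(y)\quad\text{for some }H^*\in\mathcal E.\tag{1.3}$$

The situation of (1.2) is $s=1$ and $\Pi(y)=\frac12Ay^2$, with $A$ symmetric. For $k=2$, condition (1.3) says that the error of $A$ lies in $\mathcal E$. For $k=3$, with $\mathcal E$ the space of all cubic forms, it says that $A$ is exact.

A *method* chooses, at each stage $n\geqslant0$, an approximation $z_n$ and an evaluation point $x_n$. It then receives $F(x_n),\dots,F^{(s)}(x_n)$. The two points may be arbitrary deterministic functions of a starting point and of all previous answers, and arithmetic is exact. The method has *order at least $p$* on $\mathcal F$ if, for each $F\in\mathcal F$ and all starting points in some neighbourhood of $x^*$,

$$\liminf_{n\to\infty}\Big(\log^+\frac1{\|z_n-x^*\|}\Big)^{1/n}\geqslant p .$$

This is the R-order of Ortega & Rheinboldt (1970).

Let $\mathcal S$ be a linear space of real-valued forms of degree $k$ on $\mathbb R^d$. Its *generic rank* $\operatorname{rk}_s\mathcal S$ is the least $M$ for which there are $M$ vectors $u_j\in\mathbb R^d$ such that

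$$h\in\mathcal S,\quad h^{(s)}(u_j)=0\ \text{ for all }j\quad\Longrightarrow\quad h=0 .\tag{1.4}$$

By Euler's identity, $h^{(s)}(u)=0$ implies that $h$ and its derivatives of lower order also vanish at $u$.

THEOREM 1.1 Let $X=Y=\mathbb R^d$ and $\mathcal E=\mathcal S_1\times\dots\times\mathcal S_d$, where $\operatorname{rk}_s\mathcal S_i=M\geqslant1$ for every $i$. Then the maximal order of a method on $\mathcal F$ is attained, and it is the positive root $\rho$ of

$$t^{M+1}=kt^M+\theta .\tag{1.5}$$

For a sparse system, $M$ is the number of variables that enter each equation nonlinearly. For a pattern described by a graph, it is a rigidity invariant of the graph. For an exact operator $A$, it is $\lceil (d+1)(d+2)/6\rceil$, except that $M=8$ for $d=5$. These cases are worked out at the end of Section 3.

For one equation, iterations with memory were studied by Traub (1964), and Brent, Winograd & Wolfe (1973) proved the sharp bound $s+2$ for smooth functions. For systems, the gain from memory depends on the position of the iterates (Woźniakowski (1974), Jankowska (1979)). Schnabel & Frank (1984) build second-order terms from earlier evaluations. Welzel & Hauser (2024) update higher derivatives by secant equations and prove convergence of the updates under conditions on the steps. The recent bounds of Colbrook (2026) and Castro Marín (2026) concern multipoint methods without memory. We have not found in the literature the maximal order under condition (1.3), or its relation to generic ranks.

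Several of our tools are classical. Recovering a structured derivative from a few directions goes back to Curtis, Powell & Reid (1974) and Powell & Toint (1979). Cyclically prescribed directions were used in secant methods by Polak (1974). Perturbing a function without altering the computed data is the principle of Brent, Winograd & Wolfe (1973).

In Section 2 we construct a method of order $\rho$ in Banach spaces. In Section 3 we show that it cannot be improved. Open and closed balls are written $B(x,r)$ and $\overline{B(x,r)}$.

## 2. First analysis: convergence of a Chebyshev method with an updated operator

We assume the following conditions:

(i) $F(x^*)=0$ and $\|F'(x^*)^{-1}\|\leqslant\beta$.

(ii) $F$ is of class $C^k$ on $B(x^*,\delta)$, where $\delta\leqslant1$. Moreover $\|F^{(j)}(x^*)\|\leqslant K$ for $1\leqslant j\leqslant k$, and $\|F^{(k)}(x)-F^{(k)}(x^*)\|\leqslant K\|x-x^*\|^\theta$.

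(iii) Condition (1.3) holds, with $\|H^*\|\leqslant K$.

(iv) There are unit vectors $u_0,\dots,u_{M-1}\in X$ and $\Lambda\geqslant1$ such that $\|H\|\leqslant\Lambda\max_j\|H^{(s)}(u_j)\|$ for all $H\in\mathcal E$.

Extend the vectors periodically, so that $u_{n+M}=u_n$. For a form $Q$ of degree $j>s$ put $Q^\sharp=(-1)^{s+1}\binom{j-1}{s}Q$, and extend this notation to sums. Since $Q^{(i)}(a)a^i=i!\binom jiQ(a)$ and $\sum_{i\leqslant s}(-1)^i\binom ji=(-1)^s\binom{j-1}s$, we have

$$\sum_{i=0}^s\frac1{i!}Q^{(i)}(a)(-a)^i=-Q^\sharp(a).\tag{2.1}$$

Let $z_0$ be the starting point, and evaluate $F(z_0)$. If it vanishes, we stop. Otherwise we define the scalar sequences

$$r_0=\|F(z_0)\|^{1/2},\qquad \ell=\log\frac1{r_0},\qquad r_{n+1}=\ell\,r_n^k\sigma_n,\qquad \sigma_n=\begin{cases}1,&n<M,\\ r_{n-M}^\theta,&n\geqslant M.\end{cases}\tag{2.2}$$

Step $n\geqslant0$ of the process has three parts.

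*Evaluation.* Compute $F,\dots,F^{(s)}$ at

$$x_n=z_n+r_nu_n .\tag{2.3}$$

*Update.* If $n<M$, put $H_n=0$. Otherwise, for $n-M\leqslant j<n$, write

$$D_{nj}Q=r_j^{s-k}\big[Q^{(s)}(x_j-z_n)-Q^{(s)}(x_n-z_n)\big].$$

The residual of the last $M$ secant equations is

$$\mu_n(H)=\max_{n-M\leqslant j<n}\Big\|r_j^{s-k}\big[F^{(s)}(x_j)-F^{(s)}(x_n)\big]-D_{nj}(\Pi+H)\Big\|.$$

Choose $H_n\in\mathcal E$ with

$$\mu_n(H_n)\leqslant\inf_{H\in\mathcal E}\mu_n(H)+\sigma_n .\tag{2.4}$$

*Correction.* Put

$$\Psi_n(y)=\sum_{i=0}^s\frac1{i!}F^{(i)}(x_n)y^i+(\Pi+H_n)^\sharp(-y),$$

and compute

$$y_0=0,\qquad y_{i+1}=y_i-\Gamma_n\Psi_n(y_i)\quad(0\leqslant i<k),\qquad z_{n+1}=x_n+y_k .\tag{2.5}$$

For $s=1$ and $k=2$, formula (2.5) is exactly the step (1.2), with $\frac12Ay^2$ replaced by $\frac12Ay^2+H_n(y)$. The displacement in (2.3) is slightly larger than the guaranteed error of $z_n$. It keeps the evaluation points in a known position as seen from $x^*$.

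In this section $C$ denotes constants depending only on $k,\beta,K,\Lambda,\delta$. The same dependence is understood for the symbol $O$ and the word "small". We put $L=2^kk!$ and $\varepsilon=1/(6L\Lambda)$. Every form of degree $k$ satisfies

$$\|H^{(s)}(a)-H^{(s)}(b)\|\leqslant L\|H\|\,\|a-b\|,\qquad \|a\|,\|b\|\leqslant2 .\tag{2.6}$$

We first study the scalar sequence.

LEMMA 2.1 If $\ell\geqslant2$ and $\ell r_0\leqslant\varepsilon$, then for all $n\geqslant0$

$$r_{n+1}\leqslant\min\{\varepsilon r_n,\;r_n^{k-1}\}\qquad\text{and}\qquad \ell r_n\leqslant(\ell r_0)^{3\rho^n/4}.$$

*Proof.* The first inequality follows by induction from $r_{n+1}\leqslant(\ell r_n)r_n^{k-1}$.

Put $b_n=-\log(\ell r_n)$ for $n\geqslant0$, and $b_n=0$ for $n<0$. Since $k\geqslant2$, (2.2) gives $b_{n+1}\geqslant kb_n+\theta b_{n-M}$. By (1.5), $1<\rho/k\leqslant1+2^{-M-1}$, and so $(\rho/k)^M\leqslant e^{1/4}<4/3$. Hence $b_n\geqslant k^nb_0\geqslant\frac34\rho^nb_0$ for $0\leqslant n\leqslant M$. The bound $b_n\geqslant\frac34\rho^nb_0$ extends to all $n$ by induction and (1.5). □

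Next we estimate the updated operator.

LEMMA 2.2 Assume (i)–(iv). Let $r_0$ be small and $\|z_j-x^*\|\leqslant\varepsilon r_j$ for $0\leqslant j\leqslant n$. Then $\|H_n-H^*\|\leqslant C\sigma_n$.

*Proof.* For $n<M$ this follows from (iii). Let $n\geqslant M$ and $n-M\leqslant j<n$. By homogeneity, for $H\in\mathcal E$,

$$D_{nj}H=H^{(s)}\Big(u_j+\frac{z_j-z_n}{r_j}\Big)-H^{(s)}\Big(\frac{r_n}{r_j}u_n\Big).$$

Here $\|z_j-z_n\|\leqslant2\varepsilon r_j$, $r_n\leqslant\varepsilon r_j$ and $H^{(s)}(0)=0$. So (2.6) gives

$$\|D_{nj}H-H^{(s)}(u_j)\|\leqslant3\varepsilon L\|H\|=\frac{\|H\|}{2\Lambda}.$$

The vectors $u_j$ run through all those in (iv). Therefore

$$\|H\|\leqslant2\Lambda\max_j\|D_{nj}H\|,\qquad H\in\mathcal E.\tag{2.7}$$

Let $Q=\Pi+H^*$. By (ii), (iii) and Taylor's formula,

$$F^{(s)}(x)=F^{(s)}(x^*)+Q^{(s)}(x-x^*)+O(\|x-x^*\|^{k-s+\theta}).$$

Both $x_j$ and $x_n$ lie within $2r_j$ of $x^*$, so

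$$F^{(s)}(x_j)-F^{(s)}(x_n)=Q^{(s)}(x_j-x^*)-Q^{(s)}(x_n-x^*)+O(r_j^{k-s+\theta}).$$

The map $z\mapsto Q^{(s)}(x_j-z)-Q^{(s)}(x_n-z)$ has derivative $O(r_j)$ on $B(x^*,1)$. Replacing $x^*$ by $z_n$ on the right thus introduces an error $O(r_jr_n)$. By Lemma 2.1, $r_jr_n\leqslant r_j^k\leqslant r_j^{k-s+\theta}$. Hence $\mu_n(H^*)\leqslant C\max_jr_j^\theta=C\sigma_n$.

Finally, (2.4) and (2.7) give

$$\|H_n-H^*\|\leqslant2\Lambda\big(\mu_n(H_n)+\mu_n(H^*)\big)\leqslant C\sigma_n. \qquad\square$$

LEMMA 2.3 Under the assumptions of Lemma 2.2, $z_{n+1}$ is well defined and $\|z_{n+1}-x^*\|\leqslant Cr_n^k\sigma_n$.

*Proof.* Let $y^*=x^*-x_n$, so that $\|y^*\|\leqslant2r_n$. By the Banach lemma, $\Gamma_n$ exists and $\|\Gamma_n\|\leqslant2\beta$.

Write $F=P+Q(\cdot-x^*)+W$, where $P$ is the Taylor polynomial of order $s$ at $x^*$ and $Q=\Pi+H^*$. Expand each term to order $s$ at $x_n$, and evaluate the expansion at $x^*$. The first term gives $P(x^*)=0$. The second gives $-Q^\sharp(-y^*)$, by (2.1). The third gives $O(r_n^{k+\theta})$, because $W^{(i)}(x_n)=O(r_n^{k+\theta-i})$. By Lemma 2.2, and since $r_n^\theta\leqslant\sigma_n$,

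$$\Psi_n(y^*)=(H_n-H^*)^\sharp(-y^*)+O(r_n^{k+\theta})=O(r_n^k\sigma_n).$$

The polynomial $\Psi_n$ has bounded coefficients, and $\Psi_n'(0)=F'(x_n)$. So the derivative of $y\mapsto y-\Gamma_n\Psi_n(y)$ is $O(r_n)$ for $\|y\|\leqslant4r_n$. As long as $\|y_i-y^*\|\leqslant2r_n$, we obtain

$$\|y_{i+1}-y^*\|\leqslant Cr_n\|y_i-y^*\|+Cr_n^k\sigma_n .$$

For small $r_0$ the right side is again at most $2r_n$. After $k$ steps,

$$\|z_{n+1}-x^*\|=\|y_k-y^*\|\leqslant C(r_n^{k+1}+r_n^k\sigma_n)\leqslant Cr_n^k\sigma_n.\qquad\square$$

THEOREM 2.4 Assume (i)–(iv). There is $\eta>0$, depending only on $k,\beta,K,\Lambda,\delta$, such that for $0<\|z_0-x^*\|<\eta$ the process (2.2)–(2.5) is well defined, $\ell r_0<1$, and

$$\max\{\|z_n-x^*\|,\ \|x_n-x^*\|\}\leqslant2r_n\leqslant(\ell r_0)^{3\rho^n/4},\qquad n\geqslant0 .$$

In particular, its R-order is at least $\rho$.

*Proof.* Near $x^*$ we have

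$$\frac{\|x-x^*\|}{2\beta}\leqslant\|F(x)\|\leqslant C\|x-x^*\|.\tag{2.8}$$

So, for small $\eta$, the number $r_0$ is small and positive, $\ell$ is large, and $\|z_0-x^*\|\leqslant2\beta r_0^2\leqslant\varepsilon r_0$.

If $\|z_j-x^*\|\leqslant\varepsilon r_j$ for $j\leqslant n$, Lemma 2.3 gives $\|z_{n+1}-x^*\|\leqslant(C/\ell)\,r_{n+1}\leqslant\varepsilon r_{n+1}$. Thus $\|z_n-x^*\|\leqslant\varepsilon r_n$ for all $n$. The result follows from (2.3) and Lemma 2.1. □

REMARK 2.5 It is not necessary to know beforehand which of several hypotheses on $A$ is true. Fix $s$, and take finitely many classes satisfying (iv), listed by decreasing $\rho$. Run the process for the first class. Restart from $z_0$ with the next class if a step is undefined, if $\|x_n-z_0\|>3r_0$, or if $\|F(x_n)\|>\ell r_n$.

For $z_0$ near $x^*$, Theorem 2.4 and (2.8) show that a class containing $F$ is never abandoned. If there is such a class, the run finally retained satisfies $\|x_n-x^*\|\leqslant2\beta\ell r_n$. By Lemma 2.1, its R-order is at least the largest $\rho$ among the listed classes that contain $F$.

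EXAMPLE 2.6 In $X=Y=C[0,1]$ consider the Hammerstein operator

$$F(x)(t)=x(t)-f(t)-\int_0^1G(t,\tau)\,\phi(x(\tau))\,d\tau ,$$

with $f$ and $G$ continuous and $\phi''$ locally Lipschitz. The boundary value problem for $y''+y^2=0$ considered by Ezquerro (1997) can be written in this way.

Take $s=1$, $k=2$, $\theta=1$ and $\Pi=0$. Let $\mathcal E$ consist of the forms $H(y)=T(y^2)$, where $T$ is a bounded linear operator and the square is taken pointwise. Since $H'(1)=2T$, condition (iv) holds with $M=\Lambda=1$ and $u_0\equiv1$. The function $x_{n-1}-x_n$ is within $3\varepsilon r_{n-1}$ of the constant $r_{n-1}$, so it has no zeros. The update

$$H_n(y)=\frac12\big[F'(x_{n-1})-F'(x_n)\big]\Big(\frac{y^2}{x_{n-1}-x_n}\Big)$$

satisfies $\mu_n(H_n)=0$. At a regular solution the order is therefore at least $1+\sqrt2$, as for the corresponding scalar iteration in Traub (1964).

## 3. Second analysis: no method has a higher order

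From now on $X=Y=\mathbb R^d$, with the Euclidean norm and coordinates $\xi_1,\dots,\xi_d$. We assume that:

(c$_1$) $\mathcal E=\mathcal S_1\times\dots\times\mathcal S_d$, with $\operatorname{rk}_s\mathcal S_i\geqslant M\geqslant1$ for every $i$.

(c$_2$) For each $i$, $N_i$ is a nonempty set of variables such that the component $\Pi_i$ and all forms in $\mathcal S_i$ depend only on these variables.

Condition (c$_2$) is no restriction, since $N_i$ may contain all the variables. It allows us to preserve sparsity.

For a function $g$ on a Euclidean space, let $|g|_*$ be the sum of the supremum norms of $g,\dots,g^{(k)}$ and the $\theta$-Hölder constant of $g^{(k)}$. We say that $g$ is *flat* at $x$ if $g(x),\dots,g^{(s)}(x)$ vanish. A method cannot detect a perturbation that is flat at its evaluation points.

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and put $\chi_{b,R}(y)=\chi(\|y-b\|/R)$. In this section $C$ depends only on $d,k,\theta,\Pi$ and $\chi$. By scaling and the equivalence of norms on polynomials of degree at most $k$, every such polynomial $q$ satisfies

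$$|q\,\chi_{b,R}|_*\leqslant CR^{-k-\theta}\sup_{B(b,R)}|q|,\qquad0<R\leqslant1 .\tag{3.1}$$

The first lemma places a point away from finitely many hypersurfaces.

LEMMA 3.1 There is $\kappa\in(0,\frac12)$, depending only on $d$ and $k$, with the following property. Let $h_1,\dots,h_d$ be real forms of degree $k$ and norm one, let $b,x,z,w_1,\dots,w_d\in\mathbb R^d$, and let $R>0$. Then some $c\in\overline{B(b,R)}$ satisfies, for all $i$,

$$|h_i(c-w_i)|\geqslant\kappa R^k,\qquad|\xi_i(c-x)|\geqslant2\kappa R,\qquad|\xi_i(c-z)|\geqslant2\kappa R .$$

*Proof.* By translation and scaling we may take $b=0$ and $R=1$. We then have $3d$ polynomials in $c$, each with a leading homogeneous part of norm one. Their coefficient norms are therefore bounded below, wherever the given points lie.

The function $(q_1,\dots,q_{3d})\mapsto\max_{\|c\|\leqslant1}\min_i|q_i(c)|$ is continuous. It is positive when no $q_i$ is zero, because their product does not vanish identically on the ball. Hence it has a positive minimum over the compact set where every $q_i$ has degree at most $k$ and coefficient norm one. □

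THEOREM 3.2 Assume (c$_1$) and (c$_2$). There is a constant $C_0$ such that, for every method and every starting point, there is $F\in\mathcal F$, defined on all of $\mathbb R^d$, with

$$\|z_n-x^*\|\geqslant\exp(-C_0\rho^n)\qquad\text{for all }n\geqslant0 .$$

Moreover, $F_i-\xi_i$ depends only on the variables in $N_i$.

The proof rests on the next lemma. It provides a perturbation that leaves all previous answers unchanged and respects (1.3). Nothing is assumed about the position of the newest evaluation point $x$.

LEMMA 3.3 Let $\mathcal S$ be a space of forms of degree $k$ on $\mathbb R^m$, $m\leqslant d$, with $\operatorname{rk}_s\mathcal S\geqslant M$. Let $0<D\leqslant E\leqslant\frac1{16}$ and $0<R\leqslant D^k$. Let $b,x\in\mathbb R^m$, and let $Z$ be a finite set with no point in $B(b,D)$ and at most $M-1$ points in $B(b,E)$.

Then there are $h\in\mathcal S$ of norm one and $w\in\mathbb R^m$ such that, for every $c\in\overline{B(b,R)}$, some function $g$ has these properties:

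(a) $|g|_*\leqslant C$.

(b) $g$ is flat on $Z\cup\{x\}$.

(c) The Taylor terms of $g$ at $c$ of degrees $s+1,\dots,k-1$ vanish, and the term of degree $k$ belongs to $\mathcal S$.

(d) $|g(c)|\geqslant E^\theta\min\{|h(c-w)|,\,R^k\}$.

*Proof.* By the definition of the rank, given at most $M-1$ vectors, some $h\in\mathcal S$ of norm one is flat at all of them. Note also that $R\leqslant D/16$.

*Case $k=s+1$.* At most $M$ points of $Z\cup\{x\}$ lie in $B(b,E)$. Let $w$ be one of them, or let $w=b$ if there are none. Choose $h$ flat at $y-w$ for each of the remaining such points $y$, and put

$$g=E^\theta\,h(\cdot-w)\,\chi_{b,E}.$$

Property (a) follows from (3.1). As $h$ is also flat at $0$, (b) holds. The cut-off equals $1$ near $c$, which gives (c) and (d).

*Case $k\geqslant s+2$.* Now $k\geqslant3$. Put $w=x$, and choose $h$ flat at $y-b$ for every $y\in Z\cap B(b,E)$. Let $t=D^{3/2}$. Then $t\leqslant D/4$, so $\overline{B(c,t)}\subset B(b,D/2)$.

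If $\|x-c\|\geqslant t$, take $g=t^{k+\theta}\chi_{c,t}$. Properties (a)–(c) are immediate. Since $3(k+1)/2\leqslant k^2$,

$$g(c)\geqslant D^{3(k+1)/2}\geqslant D^{k^2}\geqslant R^k,$$

and (d) follows.

If $\|x-c\|<t$, let $T$ be the Taylor polynomial of order $s$ of $h(\cdot-c)$ at $x$. Put

$$q=h(\cdot-c)-h(\cdot-b)-T,\qquad g=E^\theta\big[h(\cdot-b)\,\chi_{b,E}+q\,\chi_{b,D}\big].$$

On $B(b,D)$ we have

$$|h(\cdot-c)-h(\cdot-b)|\leqslant CRD^{k-1}\leqslant CD^{k+1}$$

and, because $s\leqslant k-2$,

$$|T|\leqslant C\sum_{j=0}^st^{k-j}D^j\leqslant Ct^2D^{k-2}=CD^{k+1}.$$

So (3.1) gives (a).

The first term of $g$ is flat on $Z$, by the choice of $h$ and of the cut-off. The second is flat on $Z$ because $Z$ does not meet $B(b,D)$. The ball $B(b,D/2)$ contains both $x$ and $c$, and on it

$$g=E^\theta\big[h(\cdot-c)-T\big].$$

This proves flatness at $x$, and also (c). Finally, (2.1) gives $g(c)=E^\theta h^\sharp(x-c)$, and $|h^\sharp(x-c)|\geqslant|h(c-w)|$. □

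*Proof of Theorem 3.2.* Let $\tau>0$ be small, independently of the method. Define

$$R_n=\tau\quad(n<0),\qquad R_n=\tau^{n+1}R_{n-1}^kR_{n-1-M}^\theta\quad(n\geqslant0).\tag{3.2}$$

For small $\tau$ and all $n\geqslant-1$,

$$R_n\leqslant\tau^{n+2},\qquad R_{n+1}\leqslant(\kappa R_n)^k,\qquad\sum_{j>n}R_j\leqslant\kappa R_n .\tag{3.3}$$

We construct operators $F_n$, points $c_n$ and functions $g_{n,i}$ by induction. We start from

$$c_{-1}=0,\qquad F_{-1}(x)=x+\Pi(x),\qquad g_{-1,i}\equiv1 .$$

For $n\geqslant0$, the points $x_n$ and $z_n$ are those chosen by the method from the answers of $F_{n-1}$ at $x_0,\dots,x_{n-1}$. We shall arrange the following:

$[\mathrm I_n]$ $F_n(c_n)=0$, the operator $F_n$ satisfies (1.3) at $c_n$, and $F_{n,i}-\xi_i$ depends only on $N_i$.

$[\mathrm{II}_n]$ The function $g_{n,i}$ depends only on $N_i$ and is flat at $x_0,\dots,x_n$. It satisfies (a) and (c) of Lemma 3.3 with $c=c_n$ and $\mathcal S=\mathcal S_i$. Moreover $|g_{n,i}(c_n)|\geqslant\kappa^2R_n^kR_{n-M}^\theta$.

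$[\mathrm{III}_n]$ $\|c_n-c_{n-1}\|\leqslant R_n$, and every coordinate of $c_n-x_n$ and of $c_n-z_n$ has modulus at least $2\kappa R_n$.

$[\mathrm{IV}_n]$ $F_n-F_{n-1}$ is flat at $x_0,\dots,x_{n-1}$, and $|F_n-F_{n-1}|_*\leqslant C\tau^{\theta(n+1)}$.

The first two statements hold for $n=-1$. The last two are required only for $n\geqslant0$. Suppose that the construction has reached $n-1$. For small $\tau$ we have $|F_{n-1}-F_{-1}|_*\leqslant1$ and $\overline{B(c_{n-1},R_n)}\subset B(0,1)$. These bounds make the constants below independent of $n$ and $\tau$.

*Choice of the new zero.* By $[\mathrm{III}]$ and (3.3), for $j\leqslant n-1$ and every $c\in\overline{B(c_{n-1},R_n)}$,

$$|\xi_l(c-x_j)|\geqslant\kappa R_j,\qquad l=1,\dots,d.\tag{3.4}$$

For each $i$, project all points onto the variables in $N_i$, and apply Lemma 3.3 to $\mathcal S_i$ with

$$b=c_{n-1},\quad x=x_n,\quad Z=\{x_0,\dots,x_{n-1}\},\quad R=R_n,\quad D=\kappa R_{n-1},\quad E=\kappa R_{n-M}.$$

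Its hypotheses hold by (3.3) and (3.4). In particular, only the points $x_j$ with $n-M<j<n$ can lie in $B(b,E)$.

We obtain forms $h_i$ and points $w_i$, which we regard as defined in $\mathbb R^d$. Lemma 3.1, with $z=z_n$, gives a point $c_n$ satisfying $[\mathrm{III}_n]$ and $|h_i(c_n-w_i)|\geqslant\kappa R_n^k$. Lemma 3.3, with $c=c_n$, then gives functions $g_{n,i}$ satisfying $[\mathrm{II}_n]$.

*Displacement of the zero.* By $[\mathrm{II}_{n-1}]$ and (3.2),

$$|g_{n-1,i}(c_n)|\geqslant\kappa^2\tau^{-n-1}R_n-CR_n\geqslant\tfrac12\kappa^2\tau^{-n-1}R_n .$$

Also $\|F_{n-1}(c_n)\|\leqslant CR_n$. Define $G$ by

$$G_i=F_{n-1,i}-\frac{F_{n-1,i}(c_n)}{g_{n-1,i}(c_n)}\,g_{n-1,i}.$$

Then $G(c_n)=0$ and $|G-F_{n-1}|_*\leqslant C\tau^{n+1}$. The difference $G-F_{n-1}$ is flat at $x_0,\dots,x_{n-1}$. By (c), $G$ still satisfies (1.3) at $c_{n-1}$.

*Restoration of (1.3).* Put

$$V(x)=\sum_{j=s+1}^k\frac1{j!}\big[G^{(j)}(c_{n-1})-G^{(j)}(c_n)\big](x-c_n)^j,\qquad F_{n,i}=G_i+V_i\,\chi_{c_n,D}.$$

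Since $j\geqslant2$, the polynomial $V_i$ depends only on $N_i$. The cut-off is taken in the same variables.

We have $F_n(c_n)=0$. The derivatives of $F_n$ of orders $s+1,\dots,k$ at $c_n$ equal those of $G$ at $c_{n-1}$. Thus $[\mathrm I_n]$ holds.

By (3.4), the added term is flat at $x_0,\dots,x_{n-1}$. The bracket in $V$ is $O(R_n)$ for $j<k$ and $O(R_n^\theta)$ for $j=k$. Since $R_n\leqslant D^k$, on the support of the cut-off we have

$$|V_i|\leqslant C\big(R_nD^2+R_n^\theta D^k\big)\leqslant CD^{k+2\theta}.$$

So (3.1) and (3.3) give $|F_n-G|_*\leqslant CD^\theta\leqslant C\tau^{\theta(n+1)}$. This proves $[\mathrm{IV}_n]$ and completes the induction.

*Passage to the limit.* The points $c_n$ converge to a point $x^*$. By $[\mathrm{IV}]$, there is $F$ with $|F_n-F|_*\to0$ and $|F-F_{-1}|_*\leqslant C\tau^\theta$. The statements in $[\mathrm I_n]$ pass to the limit, since $\mathcal E$ is closed. For small $\tau$ the matrix $F'(x^*)$ is close to the identity. Hence $F\in\mathcal F$.

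For each $n$, the difference $F-F_{n-1}$ is flat at $x_0,\dots,x_{n-1}$. The method applied to $F$ therefore produces exactly the points $x_n$ and $z_n$ above. By $[\mathrm{III}]$ and (3.3),

$$\|z_n-x^*\|\geqslant\kappa R_n .$$

It remains to estimate $a_n=\log(1/R_n)$. By (3.2),

$$a_n=ka_{n-1}+\theta a_{n-1-M}+(n+1)\log(1/\tau).$$

Let $m_n=\max_{n-M\leqslant j\leqslant n}a_j\rho^{-j}$. Then (1.5) gives $m_n\leqslant m_{n-1}+(n+1)\rho^{-n}\log(1/\tau)$. So $m_n$ is bounded, and the theorem follows. □

The operator in Theorem 3.2 depends on the starting point. To bound the local order, we need a single operator for which starting points arbitrarily near $x^*$ are slow.

*Proof of Theorem 1.1.* For each $i$, the $M$-tuples satisfying (1.4) for $\mathcal S_i$ form the complement of a proper algebraic set. Hence one tuple of nonzero vectors serves for all $i$, and by homogeneity they may be normalized. In finite dimension this gives (iv). By Theorem 2.4 there is a method of order at least $\rho$. Its preliminary evaluation at $z_0$ does not affect the order.

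Conversely, take any method. List the points of $\mathbb Q^d$ so that each occurs infinitely often. Form a new method that works in blocks: in block $l$ it resumes, for $l!$ further stages, the run of the given method from the $l$th listed point. Apply Theorem 3.2 to the new method.

The last stage $\nu$ of block $l$ is a stage $n\geqslant l!-1$ of the corresponding run, and $\nu/n\to1$ as $l\to\infty$. At this stage the run satisfies

$$\Big(\log^+\frac1{\|z_n-x^*\|}\Big)^{1/n}\leqslant(C_0\rho^{\nu})^{1/n}=\rho+o(1).$$

Thus, for one operator $F\in\mathcal F$, every rational starting point gives R-order at most $\rho$. Every neighbourhood of $x^*$ contains such points. □

REMARK 3.4 By the last assertion of Theorem 3.2, Theorem 1.1 also holds for the smaller class in which each $F_i$ is an affine function plus a function of the variables in $N_i$.

We now compute the maximal order in three situations.

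EXAMPLE 3.5 (Sparse systems) Let $k=s+1$ and $\Pi=0$. Suppose that equation $i$ is nonlinear only in a given set $N_i$ of $m\geqslant1$ variables, and let $\mathcal S_i$ contain all forms of degree $k$ in these variables.

Here $h^{(s)}(u)=0$ means that $\hat h(u,\cdot,\dots,\cdot)=0$. So a basis of $\mathbb R^m$ satisfies (1.4). Fewer vectors do not, as the $k$th power of a linear form vanishing on them shows. Hence $M=m$.

With Newton's evaluations and $F''$ Lipschitz, the maximal order is the root of $t^{m+1}=2t^m+1$. With Chebyshev's evaluations and $F'''$ Lipschitz, it is the root of $t^{m+1}=3t^m+1$. Neither depends on the size of the system.

EXAMPLE 3.6 (An operator that is correct outside a known pattern) Let $s=1$ and $k=2$. Let $\mathcal G$ be a graph on $\{1,\dots,d\}$. Suppose that each component of $F''(x^*)-A$ is a symmetric matrix $\Omega$ whose off-diagonal entries vanish outside the edges of $\mathcal G$. Then $M$ is the least number of vectors for which the equations $\Omega u_j=0$ force $\Omega=0$.

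This number is the rank of $\mathcal G$ in the sense of Gross & Sullivant (2018). They show that it is the least $M$ for which the edges are independent in the generic rigidity matroid of dimension $M-1$, and that it is at most $4$ for planar graphs. Thus, for a planar pattern and $\theta=1$, the maximal order exceeds $2.055$ in every dimension.

For a band $|i-j|\leqslant q<d$ we have $M=q+1$. Indeed, take $u_j=(1^j,2^j,\dots,d^j)$ for $0\leqslant j\leqslant q$. The last row of $\Omega$ has at most $q+1$ nonzero entries, so it vanishes by Vandermonde's determinant. By symmetry the last column vanishes, and we continue upwards. Fewer vectors do not suffice, by Example 3.5 applied to $q+1$ consecutive variables.

EXAMPLE 3.7 (An exact operator) Let $s=1$ and $k\geqslant3$, and let each $\mathcal S_i$ contain all forms of degree $k$. Then $M$ is the least number of general points of projective $(d-1)$-space at which no nonzero form of degree $k$ is singular. By Terracini's lemma, this is the generic Waring rank: the least number of $k$th powers of complex linear forms needed to write a general form as their sum.

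The theorem of Alexander & Hirschowitz (1995), see also Brambilla & Ottaviani (2008), gives

$$M=\Big\lceil\frac1d\binom{d+k-1}{k}\Big\rceil,$$

except for $(k,d)=(3,5),(4,3),(4,4),(4,5)$, where $M$ is larger by one. Real points give the same number as complex points, since (1.4) is the nonvanishing of a minor with real coefficients.

The case $k=3$ is the class of systems with $F''(x^*)=A$. Table 1 gives its maximal orders. Systems of five equations need eight directions, although a count of parameters suggests seven.

TABLE 1
*Maximal order with Newton's evaluations when $F''(x^*)=A$ and $F'''$ is Lipschitz continuous*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $M$ | 1 | 2 | 4 | 5 | 8 | 10 |
| $\rho$ | 3.302776 | 3.103803 | 3.012148 | 3.004087 | 3.000152 | 3.000017 |

## 4. Conclusions

For the classes of Theorem 1.1, the value of a fixed approximation of the higher derivatives is measured by two integers. One is the degree $k$ of the first Taylor term that is neither evaluated nor completely known. The other is the generic rank $M$ of its unknown part. The maximal order is the root of $t^{M+1}=kt^M+\theta$. A Chebyshev-type process that uses the last $M+1$ evaluations attains it, and longer memory cannot improve on it.

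The gain over order $k$ is less than $\theta k^{-M}$. It is appreciable for Hammerstein equations and very sparse systems. For large dense systems with an exact $A$, the third order of (1.2) is not optimal, but it is within $3^{-(d+1)(d+2)/6}$ of the optimum for a Lipschitz third derivative.

The optimality result has three restrictions. It concerns deterministic methods that evaluate $F$ and its derivatives at the same point, so it does not cover processes such as that of Werner (1979), which use different points. It requires the spaces $\mathcal S_i$ to have equal ranks; for unequal positive ranks, our theorems only place the optimal order between the values of $\rho$ for the largest and the smallest rank. Finally, it concerns the Hölder classes (1.3). For analytic operators Theorem 2.4 still applies, but we have not determined the maximal order.
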